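# THE EXACT THRESHOLD FOR CONSISTENT VARIABLE SELECTION IN ADDITIVE MODELS WITH MANY COMPONENTS AND SMOOTH DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, including the constant, how large the components of a sparse additive regression must be for consistent variable selection to be possible. The number of covariates is at most polynomial in the sample size $n$, and the number $s$ of non-zero components diverges and may be as large as $n^{1-c}$. The errors are Gaussian, and the components lie in a periodic Sobolev ball of order $\beta>1/2$. The covariates may be dependent, but are assumed to have uniform marginals, smooth periodic conditional densities, and dimension-free moment bounds for additive functions. The threshold is that of the white noise model, with the error variance replaced by the solution of a fixed point equation involving Pinsker's risk. The white noise answer is therefore correct only when $s=o(n^{2\beta/(2\beta+1)})$. For larger $s$ the regression function cannot be estimated consistently, yet exact selection remains possible, even for components whose norms tend to zero polynomially. A polynomial time selector attains the threshold. It uses the parameters of the model class, but not the distribution of the covariates.

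**Key words and phrases:** Additive model, effective noise, exact recovery, minimax threshold, Pinsker constant, ridge regression, SCAD.

## 1. Introduction

The additive model (Stone (1985)) is a standard setting for nonparametric variable selection. Xue (2009) proved that a SCAD penalty (Fan and Li (2001)) on the norms of spline components has a local minimizer that selects the correct model, when the number of covariates and the component functions are fixed. High-dimensional versions were studied by Ravikumar, Lafferty, Liu and Wasserman (2009), Meier, van de Geer and Bühlmann (2009), and Huang, Horowitz and Wei (2010). These works give sufficient conditions for particular methods. They leave open how many components can be identified, and how weak they may be.

A sharp answer is known in the Gaussian white noise model (Ingster and Stepanova (2014); Butucea and Stepanova (2017)). Related selection and detection problems were treated by Comminges and Dalalyan (2012) and Kotekal and Gao (2023). In white noise each component is observed separately. In regression all components share the same $n$ responses, so the error made in fitting one component is noise for every other.

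For regression with random design, the work closest to ours is Wahl (2014). His design assumptions require no smoothness. For $s$ components of smoothness $\beta$ and norm at least $\rho$, his sufficient conditions lose a power of $s$ relative to white noise. They also require $\rho^2\gtrsim s(s/n)^{2\beta}$, which confines $s$ to the range $s\lesssim n^{2\beta/(2\beta+1)}$. Consistent estimation of the regression function ends at the same point (Raskutti, Wainwright and Yu (2012)), and recent estimation theory for unknown dependent designs also stays below it (Ferrere, Gamboa and Loubes (2026)).

In this article we find the exact selection threshold on both sides of that point, under the smooth design assumptions of Section 2. It is the white noise threshold with the error variance $\sigma^2$ replaced by the solution $\tau^2$ of

$$\tau^2=\sigma^2+s\times\{\text{Pinsker's minimax risk at noise level }\tau^2/n\}.$$

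The threshold is the same for every design satisfying the assumptions, whether or not that design is known. When $s\gg n^{2\beta/(2\beta+1)}$, it no longer depends on $\sigma$ to first order. In that range the minimax prediction error diverges, while all significant variables can still be identified.

Section 2 gives the model and assumptions. Section 3 defines the threshold and the selector. Section 4 states the theorems, and Section 5 works out examples. Proofs are in the Appendix.

## 2. The Model

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^d$ and

$$Y=m(\mathbf X)+\sigma\varepsilon,\qquad m(\mathbf x)=\sum_{l=1}^d\alpha_l(x_l).\tag{2.1}$$

Here $\varepsilon\sim N(0,1)$ is independent of $\mathbf X$, and $\sigma>0$ is fixed. As in Xue (2009), the intercept is taken to be zero.

For $k\ge1$ let $\phi_k(x)=\sqrt2\cos 2\pi kx$ and $\phi_{-k}(x)=\sqrt2\sin 2\pi kx$. For fixed $\beta>1/2$ and $L>0$, we assume

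$$\alpha_l=\sum_{k\ne0}\theta_{lk}\phi_k,\qquad \sum_{k\neq 0}|k|^{2\beta}\theta_{lk}^2\le L^2 .\tag{2.2}$$

We write $\|\cdot\|$ for the $L_2$ norm of a function or the operator norm of a matrix, and $|\cdot|$ for the Euclidean norm. Let $\mathcal S_0=\{l:\alpha_l\ne0\}$. The class $\mathcal M(s,\rho)$ consists of all $m$ satisfying (2.2) with $|\mathcal S_0|\le s$ and $\|\alpha_l\|\ge\rho$ for $l\in\mathcal S_0$.

In the following assumptions, the constants $A>1$ and $A_0,A_1,\ldots$ do not depend on $n$, and the $g_l$ are arbitrary bounded functions with mean zero.

**(A1)** Each $X_l$ is uniform on $[0,1]$. Its conditional density given the other covariates $\mathbf X_{-l}$ extends to a smooth 1-periodic function whose $r$th derivative is bounded by $A_r$, for every $r\ge0$.

**(A2)** $A^{-1}\sum_l\|g_l\|^2\le E\{\sum_lg_l(X_l)\}^2\le A\sum_l\|g_l\|^2$.

**(A3)** $\{E|\sum_lg_l(X_l)|^r\}^{1/r}\le A_r(\sum_l\|g_l\|_\infty^2)^{1/2}$ for every integer $r\ge1$.

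**(A4)** $s\to\infty$, $\;s\le n^{1-1/A}$, and $2s\le d\le n^A$.

Assumption (A2) is the usual bound on concurvity, and (A3) is a higher moment analogue of its upper half. Section 5.1 gives strongly correlated designs that satisfy (A1)–(A3).

## 3. Selection at the Effective Noise Level

### 3.1. The threshold

Let $\tau^2$ be the unique positive solution of

$$\tau^2=\sigma^2+sP\Big(\frac{\tau^2}{n}\Big)^{\frac{2\beta}{2\beta+1}},\qquad P=\{(2\beta+1)L^2\}^{\frac1{2\beta+1}}\Big(\frac{2\beta}{\beta+1}\Big)^{\frac{2\beta}{2\beta+1}}.\tag{3.1}$$

Here $P$ is the constant of Pinsker (1980) for the ball (2.2). With $t_n=\sqrt{2\log d}+\sqrt{2\log s}$, define

$$\rho_n^2=\{(4\beta+1)L^2\}^{\frac1{4\beta+1}}\Big(\frac{8\beta+2}{2\beta+1}\cdot\frac{t_n^2\,\tau^4}{n^2}\Big)^{\frac{2\beta}{4\beta+1}}.\tag{3.2}$$

We use one bandwidth $J$ for fitting and a larger one $N$ for testing:

$$J^{2\beta+1}=\frac{(\beta+1)(2\beta+1)}{2\beta}\,\frac{L^2n}{\tau^2},\qquad N^{2\beta}=\frac{(4\beta+1)L^2}{\rho_n^2}.$$

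These definitions give

$$\tau^2=\sigma^2+(2\beta+1)sL^2J^{-2\beta},\qquad \frac{2\beta\, sJ}{(\beta+1)n}=1-\frac{\sigma^2}{\tau^2},\qquad \frac{n\rho_n^2}{\tau^2}\sqrt{\frac{2\beta+1}{(8\beta+2)N}}=t_n.\tag{3.3}$$

### 3.2. Tuning parameters and the ridge fit

By (A1), there is a sequence $K=n^{o(1)}$, determined by the $A_r$, such that

$$\sum_{|k|>K}\sup\big|E\{\phi_k(X_l)\mid \mathbf X_{-l}\}\big|=O(n^{-r})\quad\text{for every }r.\tag{3.4}$$

Call a frequency $k$ *low* if $|k|\le K$ and *high* otherwise. For an additive function $g$, let $g^{\rm lo}$ and $g^{\rm hi}$ be the corresponding parts, and let $g_{-l}$ omit the $l$th component.

Fix $\eta>0$ so small that $n^{(40\beta+20)\eta}\le\min(J,n/s)$ for large $n$. Put $\bar\tau=n^{(4\beta+1)\eta}\tau$ and $T=\lceil\log^2n\rceil$. Set aside $3T+2$ batches of $\lfloor n/\log^4n\rfloor$ observations each. Split the remaining $n_1\sim n$ observations, called the main sample, into $\lceil\log n\rceil$ folds of nearly equal size.

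For a response $y$ and a feature vector $z$, a *gradient step* maps $b$ to $b+A^{-1}E_B\{z(y-z^Tb)\}$. Here $E_B$ is the average over a batch not used before.

Given a set $\mathcal S$ and a bandwidth $J'$, let $z$ collect the $\phi_k(X_j)$ with $j\in\mathcal S$ and $K<|k|<J'$. Let $Z$ be the corresponding design matrix for $n'$ observations. The *ridge fit* to a response vector $\mathbf y$ is

$$\hat\theta=RZ^T\mathbf y,\qquad R=(Z^TZ+D)^{-1},\qquad D={\rm diag}\Big(n'\kappa\frac{1-\lambda_k}{\lambda_k}\Big),\tag{3.5}$$

where $\lambda_k=1-|k/J'|^\beta$ and $\kappa=1-|\mathcal S|\sum_k\lambda_k/n'$.

### 3.3. The selector

Fix a margin $\gamma\in(0,1)$.

**Step 1 (pilot).** Take the features $\phi_k(X_l)$ with $l\le d$ and $|k|\le Jn^{-4\eta}$. Start from zero and, for $t=0,\ldots,T-1$, make a gradient step and soft threshold each coordinate at

$$h_t=n^{\eta-1/2}\{\bar\tau+n(1-A^{-2}/2)^t\}.$$

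Keep the high frequency part $\tilde m^{\rm hi}$ of this fit. Repeat with response $Y-\tilde m^{\rm hi}$ and only the low frequency features, obtaining $\tilde m^{\rm lo}$. Put $\tilde m=\tilde m^{\rm lo}+\tilde m^{\rm hi}$.

**Step 2 (screening).** On two new batches, average the vector $(\phi_k(X_l)\{Y-\tilde m_{-l}(\mathbf X)\})_{K<|k|\le4J}$. Let $\mathcal S_1$ consist of those $l$ for which the inner product of the two averages exceeds $L^2J^{-2\beta}/2$. If $|\mathcal S_1|>s$, stop and return the empty set.

**Step 3 (residuals).** For each $l$, use the ridge fit with $\mathcal S=\mathcal S_1\setminus\{l\}$, bandwidth $J'=(1-1/\sqrt{\log n})J$, and response $Y-\tilde m^{\rm lo}_{-l}$. Predict each fold from the other folds. Let $e\in\mathbb R^{n_1}$ be the vector of prediction residuals.

**Step 4 (high frequency test).** For high $k$, let $w_k$ be proportional to $(1-|k/N|^{2\beta})_+$, with $\sum_kw_k^2=1/2$. Put

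$$Q_l=\frac1{n_1\tau^2}\sum_{|k|>K}w_k\Big[\Big\{\sum_i\phi_k(X_{il})e_i\Big\}^2-|e|^2\Big],\qquad \mathcal S_2=\{l:Q_l>(1+\gamma)\sqrt{2\log d}\}.$$

**Step 5 (low frequency SCAD).** Take the response $Y-\tilde m^{\rm hi}$ and the low frequency features. Start from $\tilde m^{\rm lo}$ and make $T$ gradient steps. After each one, apply the group SCAD threshold rule to every block $l\notin\mathcal S_2$, with $h=\rho_n/\log^2n$ and $a=A^2+2$. This rule keeps the direction of a block and changes its norm $v$ to

$$(v-h)_+\ \text{ if } v\le2h,\qquad \frac{(a-1)v-ah}{a-2}\ \text{ if } 2h<v\le ah,\qquad v\ \text{ if } v>ah.$$

The selected set $\hat{\mathcal S}$ is the union of $\mathcal S_2$ and the indices of the final non-zero blocks.

- **Remark 1.** The computation takes time polynomial in $n$. It uses $\beta,L,\sigma,s$ and the constants in the assumptions. Adaptation to these quantities is not addressed here.
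- **Remark 2.** If $|\mathcal S_1|=s$, then $\kappa=\sigma^2/\tau^2+o(1)$ by (3.3). Thus, when $\tau\to\infty$, the ridge fit spends almost all $n$ degrees of freedom on the other components.
- **Remark 3.** Several ingredients are known. The weights $\lambda_k$ are Pinsker's, and the $w_k$ are the classical minimax testing weights (Ingster and Suslina (2003)). The rule in Step 5 appears in Xue (2009). Effective noise equations arise for linear models in Tse and Hanly (1999), Donoho, Maleki and Montanari (2011), and Dobriban and Wager (2018). The interpolation in Lemma A.2 follows the idea of Cheng and Montanari (2024). Leaving the tested variable out of the fit is as in the distilled randomization test of Liu, Katsevich, Janson and Ramdas (2022); see also Wang and Janson (2022).

## 4. Asymptotic Properties

Throughout this section, $\beta>1/2$, $L$, $\sigma$ and $\gamma\in(0,1)$ are fixed. We first show that the selector succeeds above $\rho_n$.

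**Theorem 1.** *Under* (A1)–(A4), *the selector of Section 3.3 satisfies*

$$\inf_{m\in\mathcal M(s,(1+\gamma)\rho_n)}P_m(\hat{\mathcal S}=\mathcal S_0)\to1,$$

*uniformly over designs satisfying* (A1)–(A3).

Below $\rho_n$ every method fails, on each such design.

**Theorem 2.** *Under* (A1)–(A4), *for every sequence of designs and every selector $\tilde{\mathcal S}$, which may depend on the design distribution,*

$$\inf_{m\in\mathcal M(s,(1-\gamma)\rho_n)}P_m(\tilde{\mathcal S}=\mathcal S_0)\to0.$$

The next result identifies $\tau^2$ as the minimax error for predicting a new response. The norm is that of $L_2(P_{\mathbf X})$.

**Theorem 3.** *Under* (A1)–(A4), *there is a polynomial time estimator $\hat m$ with*

$$\inf_{m\in\mathcal M(s,0)}P_m\{\sigma^2+\|\hat m-m\|^2\le(1+\gamma)\tau^2\}\to1,$$

*while every estimator $\check m$ satisfies*

$$\sup_{m\in\mathcal M(s,2\rho_n)}P_m\{\sigma^2+\|\check m-m\|^2\ge(1-\gamma)\tau^2\}\to1.$$

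Solving (3.1) gives three regimes. Put $r_n=sn^{-2\beta/(2\beta+1)}$.

1. If $r_n\to0$, then $\tau\to\sigma$, and $\rho_n$ is asymptotically the white noise threshold of Ingster and Stepanova (2014).
2. If $r_n\to r\in(0,\infty)$, then $\tau^2$ tends to the solution of $\tau^2=\sigma^2+rP\tau^{4\beta/(2\beta+1)}$. The squared threshold exceeds its white noise value by the factor $(\tau^2/\sigma^2)^{4\beta/(4\beta+1)}$.
3. If $r_n\to\infty$, then

$$\tau^2\sim(2\beta+1)L^2s\Big\{\frac{2\beta s}{(\beta+1)n}\Big\}^{2\beta}\to\infty,\qquad \rho_n^2\asymp\Big\{\Big(\frac sn\Big)^{2\beta+1}\sqrt{\log d}\Big\}^{\frac{4\beta}{4\beta+1}}\to0.$$

In the last two regimes, the class $\mathcal M(s,2\rho_n)$ admits uniformly consistent selection but no uniformly consistent estimator of $m$.

## 5. Examples

### 5.1. Designs

Independent uniform covariates satisfy (A1)–(A3). More generally, let $X_1,\ldots,X_d$ be a stationary Markov chain with a fixed positive, smooth, periodic, doubly stochastic transition density $q$.

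The conditional density of an interior $X_l$ is proportional to $q(X_{l-1},\cdot)q(\cdot,X_{l+1})$, and the two ends have one such factor. This gives (A1). The transition operator has some norm $\varrho<1$ on centered functions, so (A2) holds for any $A\ge(1+\varrho)/(1-\varrho)$. Uniform ergodicity and Azuma's inequality give (A3).

The maximal correlation $\varrho$ between neighbours can be any fixed number below one, and it has no effect on the threshold.

### 5.2. Twice differentiable components

Let $\beta=2$ and $s=n^b$ with $0<b<1$. Up to logarithms, $\rho_n^2$ is $n^{-8/9}$ for $b\le4/5$ and $n^{-40(1-b)/9}$ for $b>4/5$.

For example, with $s=n^{0.9}$ the minimax squared error for estimating $m$ is of order $n^{1/2}$. All significant variables can nevertheless be identified once their squared norms exceed $n^{-4/9}$ by a logarithmic factor.

## Appendix

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-r})$ for every $r$. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. We write $W\prec b$, or $W=O_\prec(b)$, if $|W|\le n^\epsilon b$ w.o.p. for every $\epsilon>0$.

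All bounds are uniform, so unions over polynomially many indices are allowed. The variables that we truncate have polynomially bounded moments, so truncation on an overwhelming event changes their means negligibly. The letter $c$ denotes small positive constants.

Since $\tau\ge\sigma$ and $\beta>1/2$, (3.3) and (A4) imply

$$\begin{gathered}n^c\le J\le n^{1/2-c},\qquad sJ\lesssim n,\qquad Jn^c\le N\lesssim J^{4/3},\\ J^{-2\beta}\asymp\frac{\tau^2J}{n},\qquad \rho_n^2\asymp N^{-2\beta}\asymp\frac{t_n\tau^2\sqrt N}{n}.\end{gathered}\tag{A.1}$$

By (3.4), a high frequency function of $X_l$ with polynomially bounded norm has negligible conditional mean given any other covariates. We center such terms without further comment. Also, (2.2) bounds $\sum_k|\theta_{lk}|$ by a constant.

We use three known inequalities.

**(F)** Suppose a martingale of $p\times q$ matrices starts at zero, has increments of norm at most $b$, and has both predictable quadratic variations of norm at most $v$. Then its norm ever exceeds $x$ with probability at most $(p+q)\exp\{-x^2/(2v+2bx/3)\}$ (Freedman (1975); Tropp (2011)).

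**(T)** Let $W$ be a sum of independent centered Hilbert space variables of norm at most $b$, with ${\rm Var}\langle W,h\rangle\le v$ for all unit $h$. Then $\|W\|\le(1+\epsilon)E\|W\|+C_\epsilon(\sqrt{vx}+bx)$ with probability at least $1-e^{-x}$ (Talagrand's inequality; see Klein and Rio (2005)).

**(H)** If two jointly Gaussian vectors have largest canonical correlation $r$, then nonnegative functions $F,F'$ of them satisfy $EFF'\le\|F\|_{L_{1+r}}\|F'\|_{L_{1+r}}$ (Nelson (1973)).

**Lemma A.1.**

(a) *For centered $g_j$, $\;\sum_jg_j(X_j)\prec(\sum_j\|g_j\|^2)^{1/2}+\max_j\|g_j\|_\infty$.*

(b) *Let $z$ be as in* (3.5), *with $|\mathcal S|\le s$ and $J'\lesssim J$. For fixed symmetric $B$, $\;z^TBz-{\rm tr}B\prec\sqrt{nJ}\,\|B\|$.*

(c) *The design matrix $Z$ of polynomially many high frequency features, $p$ in number, on $n'\le n$ observations satisfies $\|Z^TZ-n'I\|\lesssim\sqrt{np}\log n+p\log^2n$ w.o.p.*

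**Proof.** (a) The low frequency part of $g_j$ is bounded by $\sqrt{2K}\|g_j\|$, so (A3) handles the sum of these parts. The high frequency parts are martingale differences in $j$, with conditional variances at most $A_0\|g_j\|^2$. Apply (F).

(b) Take $\|B\|=1$ and split $z$ into blocks $z_j$. The terms $z_j^TB_{jj}z_j-{\rm tr}B_{jj}$ are centered and $O(J)$, so their sum is $O_\prec(J\sqrt s)$ by (A3).

The vector $b_j=\sum_{j'<j}B_{jj'}z_{j'}$ is a martingale sum with increments $O(\sqrt J)$ and total conditional variance $O(J)$. Hence $|b_j|\prec\sqrt J$. The off-diagonal part $2\sum_jz_j^Tb_j$ therefore has increments $O_\prec(J)$, and is $O_\prec(J\sqrt s)$ by (F). Finally, $J\sqrt s\lesssim\sqrt{nJ}$.

(c) The rows are independent and have squared norm at most $2p$. Their second moment matrix is $I$ up to a negligible error. Apply (F). $\square$

**Lemma A.2.** *Consider* (3.5) *with $|\mathcal S|\le s$, $J'\asymp J$, $n'\sim n$ and $\kappa\ge n^{-o(1)}$. Then, w.o.p.,*

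$$\|R\|\prec n^{-1},\qquad {\rm tr}R=\kappa^{-1}-1+O(n^{-c}).$$

*Suppose also that the response is $z^T\theta+\xi$, with $\xi=\sigma\varepsilon+g(\mathbf X)$. Here $g$ is additive, has uniformly bounded components, and involves only high frequency features that are not in $z$. Put*

$$x_0=\frac{|\mathcal S|}{n'}\sum_k\lambda_k^2,\qquad y_0=E\xi^2+\sum_{j,k}(1-\lambda_k)^2\theta_{jk}^2,$$

*and assume $y_0=O(\tau^2)$. Then, w.o.p., for all $j\in\mathcal S$,*

$$E\xi^2+|\hat\theta-\theta|^2=\frac{y_0}{1-x_0}+O(n^{-c}\tau^2),\qquad |\hat\theta_j-\theta_j|^2\le\sum_k(1-\lambda_k)^2\theta_{jk}^2+n^{-c}\tau^2 .$$

**Proof.** *The norm bound.* Let $Z_*$ consist of any fixed half of the rows. Split a vector $v=v'+v''$ according to whether $|k|\le J/\log^3n$. Lemma A.1(c) gives $|Z_*v'|^2\gtrsim n|v'|^2$ and $\|Z_*\|^2\lesssim n\log^2n$. On the coordinates of $v''$, the entries of $D$ are at least $n^{1-o(1)}$. Since $|Z_*v'|\le|Z_*v|+\|Z_*\||v''|$, we obtain

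$$Z_*^TZ_*+D\succeq n^{1-o(1)}I\quad\text{w.o.p.}\tag{A.2}$$

*The interpolation.* We add the observations one at a time while removing an artificial penalty. With $Z_i$ the first $i$ rows, define

$$R_i=(Z_i^TZ_i+D+\nu_iI)^{-1},\qquad \kappa_i=\frac1{1+{\rm tr}R_i},\qquad \nu_0=n'\kappa,\qquad\nu_{i+1}=\nu_i-\kappa_i,$$

$$u_i=R_i\Big(D\theta-\sum_{i'\le i}z_{i'}\xi_{i'}\Big),\qquad x_i=n'\kappa^2\,{\rm tr}R_i^2,\qquad y_i=E\xi^2+|u_i|^2 .$$

Then $R_0={\rm diag}\{\lambda_k/(n'\kappa)\}$, so $\kappa_0=\kappa$, and $x_0,y_0$ agree with the statement. Also $x_0\le2\beta/(2\beta+1)+o(1)$, because $\sum\lambda_k^2/\sum\lambda_k\to2\beta/(2\beta+1)$.

Stop the process if $|{\rm tr}R_i-{\rm tr}R_0|>n^{-c_1}$, or if $x_i$ or $y_i/\tau^2$ exceeds a large constant. Here $c_1>0$ is small. Until then, $\nu_i=(n'-i)\kappa+O(n^{1-c_1})$. Thus $R_i$ is positive definite with $\|R_i\|\prec1/n$: use $\nu_i$ for $i\le n'/2$ and (A.2) afterwards.

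Condition on the first $i$ observations and let $(z,\xi)$ be the next. Put $\delta=\sqrt{J/n}$ and $\tilde\kappa=(1+z^TR_iz)^{-1}$. Lemma A.1(b) gives $\tilde\kappa=\kappa_i+O_\prec(\delta)$. The Sherman–Morrison formula and the resolvent identity give

$$R_{i+1}=R_i-\tilde\kappa R_izz^TR_i+\kappa_iR_i^2+\mathcal E,$$

where $\mathcal E$ has trace norm $O_\prec(n^{-2})$. Applying Lemma A.1(b) to $R_i^2$ and $R_i^3$, we get

$${\rm tr}R_{i+1}-{\rm tr}R_i\prec\frac\delta n,\qquad {\rm tr}R_{i+1}^2-{\rm tr}R_i^2=\kappa_i^2({\rm tr}R_i^2)^2+O_\prec\Big(\frac{\delta}{n^2}\Big).\tag{A.3}$$

With $r=\xi+z^Tu_i$, the same identities give

$$u_{i+1}=(I+\kappa_iR_{i+1})(u_i-\tilde\kappa rR_iz).$$

By Lemma A.1(a), $r\prec\sqrt J\tau$, and $z^Tv\prec\sqrt J|v|$ for fixed $v$. Hence, for any coordinate projection $\Pi$,

$$|\Pi u_{i+1}|^2-|\Pi u_i|^2=-2\tilde\kappa r\,z^TR_i\Pi u_i+2\kappa_iu_i^TR_i\Pi u_i+\tilde\kappa^2r^2|\Pi R_iz|^2+O_\prec(\delta\tau^2/n).$$

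This increment is $O_\prec(J\tau^2/n)$. To find its conditional mean, replace $\tilde\kappa$ by $\kappa_i$, and replace $|\Pi R_iz|^2$ by ${\rm tr}(R_i\Pi R_i)$ using Lemma A.1(b). Up to negligible errors, $E(rz)=u_i$ and $Er^2=y_i$. The first two terms therefore cancel, and the mean is

$$\kappa_i^2y_i\,{\rm tr}(R_i\Pi R_i)+O_\prec(\delta\tau^2/n).\tag{A.4}$$

By (F), the accumulated martingale part is $O_\prec(J\tau^2/\sqrt n)$, which is polynomially smaller than $\tau^2$.

*Solving the recursions.* Sum (A.3), and sum (A.4) with $\Pi=I$. Up to the stopping time,

$${\rm tr}R_i={\rm tr}R_0+O_\prec(\delta),\qquad x_i=x_0+\frac1{n'}\sum_{j<i}x_j^2+O(n^{-c}),\qquad y_i=y_0+\frac1{n'}\sum_{j<i}x_jy_j+O(n^{-c}\tau^2).$$

Since $x_0$ is bounded away from one, Gronwall's inequality gives

$$(x_i,\;y_i/\tau^2)=\frac{(x_0,\;y_0/\tau^2)}{1-x_0i/n'}+O(n^{-c}).$$

So w.o.p. the process is never stopped. When $\Pi$ projects on one block, ${\rm tr}(R_i\Pi R_i)\prec J/n^2$, and (A.4) gives $|\Pi u_{n'}|^2\le|\Pi u_0|^2+n^{-c}\tau^2$.

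Finally, $|\nu_{n'}|\,\|R\|\le n^{-c}$, while $R=(I+\nu_{n'}R)R_{n'}$ and $\theta-\hat\theta=(I+\nu_{n'}R)u_{n'}$. The lemma follows. $\square$

**Lemma A.3.** *For $m\in\mathcal M(s,0)$, w.o.p.,*

$$\|\tilde m-m\|=o(\bar\tau),\qquad\|\tilde m^{\rm lo}-m^{\rm lo}\|\le n^{-c}\tau,\qquad \mathcal S_1\subset\mathcal S_0,$$

*and $\|\alpha_l^{\rm hi}\|^2\le L^2J^{-2\beta}$ for every $l\notin\mathcal S_1$.*

**Proof.** In either run of Step 1, write the response as $z^T\theta+\xi$, where $\theta$ holds the true coefficients of the features used. Then $\theta$ has at most $k_0\lesssim n^{1-4\eta}$ non-zero entries, and $Ez\xi$ is negligible. In the first run, $E\xi^2\lesssim n^{8\beta\eta}\tau^2=o(\bar\tau^2)$. In the second, $E\xi^2=o(\bar\tau^2)$ will follow from the first.

Let $\Gamma=Ezz^T$, let $b^t$ be the iterate, and put $\epsilon_t=|b^t-\theta|$. The gradient step returns

$$b^t+A^{-1}\{\Gamma(\theta-b^t)+\zeta_t\},\tag{A.5}$$

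where $\zeta_t$ is the sampling error plus a negligible term. The current residual has $L_2$ norm $O(\bar\tau+\epsilon_t)$, and is $O_\prec\{\sqrt J(\bar\tau+\epsilon_t)\}$ by Lemma A.1(a). By (F), each coordinate of $\zeta_t$ is $O_\prec\{(\bar\tau+\epsilon_t)/\sqrt n\}$.

By (A2), $\|I-\Gamma/A\|\le1-A^{-2}$. So whenever $|\zeta_t|_\infty\le h_t$, soft thresholding gives

$$\epsilon_{t+1}\le(1-A^{-2})\epsilon_t+2\sqrt{k_0}\,h_t .$$

Induction now shows that, w.o.p., $|\zeta_t|_\infty\le h_t$ at every step and

$$\epsilon_t\le n(1-A^{-2}/2)^t+4A^2n^\eta\bar\tau\sqrt{k_0/n}.$$

At $t=T$ this is $o(\bar\tau)$. In the second run we may take $k_0=2sK$, and the bound is at most $n^{-c}\tau$ by the choice of $\eta$.

For Step 2, let $\vartheta=(\theta_{lk})_{K<|k|\le4J}$, and write the two averages as $\vartheta+\zeta'$ and $\vartheta+\zeta''$. In any fixed unit direction, a summand has second moment $O(\bar\tau^2)$, because $\alpha_l$ and the conditional density of $X_l$ are bounded. The summand is also $O_\prec(J\bar\tau)$.

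By (F), each such projection of $\zeta'$ or $\zeta''$ is $O_\prec(\bar\tau/\sqrt n)$. Since the batches are independent, the inner product is

$$|\vartheta|^2+O_\prec\Big(\frac{|\vartheta|\bar\tau}{\sqrt n}+\frac{\sqrt J\bar\tau^2}{n}\Big)=\{1+o(1)\}|\vartheta|^2+o(J^{-2\beta}).$$

Frequencies above $4J$ contribute at most $L^2J^{-2\beta}/4$ to $\|\alpha_l\|^2$. The claims about $\mathcal S_1$ follow. $\square$

Define the kernel $G$ by $G(x-x')=\sum_kw_k\phi_k(x)\phi_k(x')$. Then $\|G\|^2=1/2$, $\|G\|_\infty=\sum_kw_k\asymp\sqrt N$, and $\max_kw_k\asymp N^{-1/2}$.

**Lemma A.4.** *Let $V_1,\ldots,V_{n_1}$ be independent, with densities $p_i$ as in* (A1). *Let the numbers $a_i$ satisfy $\max|a_i|\prec\sqrt{J/n}$ and $\|\sum_ia_i^2p_i\|\le1+o(1)$. Then $U=\sum_{i\ne i'}a_ia_{i'}G(V_i-V_{i'})$ satisfies*

$$P(|U|>x)\le2\exp[-x^2/\{2+o(1)\}]+\text{a negligible term},$$

*uniformly for $0\le x\le\log n$.*

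**Proof.** Integration gives $\sum a_i^2\le1+o(1)$. Write $U=2\sum_ia_iS_i(V_i)$, where $S_i(x)=\sum_{i'<i}a_{i'}G(x-V_{i'})$. This is a martingale sum.

By (F) on a fine grid, $\|S_i\|_\infty\prec1+\sqrt{JN/n}$. By (A.1), the increments are then at most $n^{-c}$ w.o.p.

The predictable variation is at most $\mathcal V=4\sum_ia_i^2\int S_i^2p_i$. This is the squared norm, in $\bigoplus_iL_2(4a_i^2p_i)$, of the sum over $i'$ of the independent elements

$$a_{i'}\big(1_{\{i>i'\}}G(\cdot-V_{i'})\big)_i .$$

These have norm $O(|a_{i'}|)$. The inner product of one of them with a unit vector has the form $a_{i'}(G*\psi)(V_{i'})$ with $\|\psi\|=O(1)$. Thus (T) applies with $v\lesssim\max w_k^2\lesssim1/N$.

By Young's inequality,

$$E\mathcal V\le2\|G\|^2\Big\|\sum_ia_i^2p_i\Big\|^2+o(1)\le1+o(1).$$

Hence $\mathcal V\le1+o(1)$ w.o.p. Apply (F) to the martingale stopped when either bound fails. $\square$

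**Proof of Theorem 1.** Condition on Steps 1 and 2, on the event of Lemma A.3. Fix $l$.

*The residuals.* Let $H$ be the cross-fitted ridge smoother of Step 3. It does not depend on the $l$th column of the main sample, and its diagonal fold blocks vanish. By (3.3), $\kappa\ge1/(2\sqrt{\log n})$. Lemmas A.1(c) and A.2 give $\|H\|\prec1$.

Identifying functions with their vectors of sample values, write

$$e=e^0+(I-H)\alpha_l,\qquad e^0=e^1+(I-H)(m^{\rm lo}-\tilde m^{\rm lo})_{-l},\qquad e^1=(I-H)(\sigma\varepsilon+m^{\rm hi}_{-l}).$$

The vector $e^0$ does not depend on the $l$th column either.

Apply Lemma A.2 to $e^1$ in each fold. Comparing sums with integrals, and using (3.3) and Lemma A.3, we find

$$x_0\le\frac{2\beta}{2\beta+1}\Big(1-\frac{\sigma^2}{\tau^2}\Big),\qquad y_0\le\sigma^2+\{1+o(1)\}sL^2J^{-2\beta}\sim\frac{\tau^2+2\beta\sigma^2}{2\beta+1}.$$

Therefore $y_0/(1-x_0)\le\{1+o(1)\}\tau^2$. Given the other folds, the entries of $e^1$ in one fold are independent copies of $\sigma\varepsilon+\sum_{j\ne l}g_j(X_j)$, where the $g_j$ have only high frequencies and

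$$\sigma^2+\sum_j\|g_j\|^2\le\{1+o(1)\}\tau^2,\qquad\max_j\|g_j\|^2\le n^{-c}\tau^2.\tag{A.6}$$

Lemma A.1(a), applied given the other folds, shows that the entries of $e^1$ and $e^0$ are $O_\prec(\sqrt J\tau)$. It also gives $|e^0-e^1|\le n^{1/2-c}\tau$ w.o.p.

Let $p_i$ be the conditional density of $X_{il}$ given the other covariates. We claim that

$$\Big\|\frac1{n_1}\sum_i(e^0_i)^2p_i\Big\|\le\{1+o(1)\}\tau^2\quad\text{w.o.p.}\tag{A.7}$$

The $p_i$ are bounded, so it suffices to prove this for $e^1$. Within a fold, (T) shows that the average differs from its conditional mean by $O_\prec(J\tau^2/\sqrt n)$. As $X_l$ is uniform, that mean is, up to a negligible error, the function

$$x\mapsto\sigma^2+\sum_j\|g_j\|^2+E\Big\{\sum_j\psi_j(X_j)\,\Big|\,X_l=x\Big\},$$

where $\psi_j$ is the centered low frequency part of $g_j^2$. We have $\|\psi_j\|\le2\sqrt K\|g_j\|^2$. By (A2) and (A.6), the last term has norm $o(\tau^2)$. This proves (A.7).

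Given $\varepsilon$ and the other columns, Lemma A.4 therefore applies with $a_i=e_i^0/(\tau\sqrt{n_1})$ and $V_i=X_{il}$. Call the resulting statistic $U_l$.

*Zero components.* If $\alpha_l=0$, then $Q_l=U_l$. Hence

$$P(\mathcal S_2\not\subset\mathcal S_0)\le2d^{\,1-(1+\gamma)^2+o(1)}+o(1)\to0.$$

*Non-zero components with a small low frequency part.* Suppose $\|\alpha_l\|\ge(1+\gamma)\rho_n$ and $\|\alpha_l^{\rm lo}\|\le\rho_n/\log n$. Put

$$b_k=\sqrt{n_1}\,\theta_{lk}/\tau,\qquad \Delta=\sum_kw_kb_k^2,\qquad f=\|\alpha_l\|/\tau.$$

By (2.2),

$$\sum_{|k|>K}(1-|k/N|^{2\beta})_+\theta_{lk}^2\ge\|\alpha_l^{\rm hi}\|^2-\frac{\rho_n^2}{4\beta+1},\qquad \sum_{|k|>K}(1-|k/N|^{2\beta})_+^2\sim\frac{16\beta^2N}{(2\beta+1)(4\beta+1)}.$$

With (3.3) and (A.1), this gives

$$\Delta\ge\{1-o(1)\}t_n\|\alpha_l\|^2/\rho_n^2,\qquad f^2\lesssim\Delta\sqrt N/n.\tag{A.8}$$

Splitting the Fourier series at $N$ shows that $\|\alpha_l\|_\infty\lesssim\sqrt N\|\alpha_l\|$. By (F), the Euclidean norm of the sample vector of $\alpha_l$ is $O_\prec(\sqrt n\|\alpha_l\|)$, and so is $\sum_i\phi_k(X_{il})\alpha_l(X_{il})-n_1\theta_{lk}$.

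The same bound holds for $\sum_i\phi_k(X_{il})(H\alpha_l)_i$. Indeed, the entries of $H\alpha_l$ in a fold do not depend on that fold's values of $X_l$, so (F) applies fold by fold. Thus

$$\frac{\sum_i\phi_k(X_{il})e_i}{\tau\sqrt{n_1}}=v_k+b_k+O_\prec(f),\qquad \frac{|e|^2-|e^0|^2}{n_1\tau^2}\prec f,$$

where $v_k=\sum_ia_i\phi_k(X_{il})\prec1$. Another application of (F) gives

$$\sum_kw_kv_kb_k\prec\sqrt\Delta\,\big(N^{-1/4}+N^{1/4}\sqrt{J/n}\big).$$

The remaining error in $Q_l-U_l-\Delta$ is $O_\prec\{f(\sqrt N+N^{1/4}\sqrt\Delta)\}$. By (A.8) and $N^{3/2}\le n^{1-c}$, both errors are at most $n^{-c}\Delta$ w.o.p. So $Q_l\ge U_l+(1+2\gamma)t_n$.

Missing $l$ therefore requires $U_l\le-(1+2\gamma)\sqrt{2\log s}$, which has probability $o(1/s)$. We conclude that, with probability tending to one,

$$\mathcal S_2\subset\mathcal S_0,\qquad\|\alpha_l^{\rm lo}\|>\rho_n/\log n\quad\text{for all }l\in\mathcal S_0\setminus\mathcal S_2.\tag{A.9}$$

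*The SCAD step.* Condition on all earlier data, on the event (A.9). Let $\theta$ hold the true low frequency coefficients. Let $b^t$ be the iterates of Step 5, with errors $\zeta_t$ as in (A.5). Define an oracle sequence driven by the same errors:

$$o^0=\theta,\qquad v^t=o^t+A^{-1}\{\Gamma(\theta-o^t)+\zeta_t\},\qquad o^{t+1}=\Pi_{\mathcal S_0}v^t,$$

where $\Pi_{\mathcal S_0}$ keeps the blocks in $\mathcal S_0$. Each coordinate of $v^t-\theta$ has the form $\sum_{t'\le t}\langle q_{t'},\zeta_{t'}\rangle$, with nonrandom vectors $|q_{t'}|\le1$.

By (A3), $q_{t'}^Tz\prec1$ for the low frequency features $z$. So, as long as $|b^{t'}-\theta|\le\bar\tau$, (F) gives $\langle q_{t'},\zeta_{t'}\rangle\prec\bar\tau/\sqrt n$. By (A.1) and the choice of $\eta$, this is polynomially smaller than $h$.

Thus the blocks of $v^t$ outside $\mathcal S_0$ have norm at most $h/2$, and those in $\mathcal S_0\setminus\mathcal S_2$ have norm at least $2ah$. The threshold rule therefore maps $v^t$ to $o^{t+1}$. Since the rule has Lipschitz constant $1+A^{-2}$,

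$$|b^{t+1}-o^{t+1}|\le(1+A^{-2})(1-A^{-2})|b^t-o^t|.$$

Also $|o^{t+1}-\theta|\prec\bar\tau\sqrt{s/n}$, so the condition $|b^t-\theta|\le\bar\tau$ persists by induction. At the last step, the input to the threshold rule differs negligibly from $v^{T-1}$. Hence $\hat{\mathcal S}=\mathcal S_0$ w.o.p. on (A.9). $\square$

**Proof of Theorem 2.** Let $s'=\lfloor s/\log s\rfloor$. Fix disjoint sets $\mathcal A$ and $\mathcal B$ of $s-3s'$ and $s'$ variables. The remaining $d'\ge d/2$ variables are called candidates. We put independent centered Gaussian priors on the coefficients in these three groups.

*The group $\mathcal B$ supplies a floor for the noise.* Put

$$\sigma_*^2=\max\{\sigma^2,\;\tau^2/\log^{6\beta+2}n\}.$$

If $\sigma_*=\sigma$, leave $\mathcal B$ inactive. Otherwise $sJ\asymp n$ by (3.3). Give each $j\in\mathcal B$ coefficients of variance $v=cJ_2^{-2\beta-1}$ on $K<|k|\le J_2=J\log^3n$.

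Let $\Psi_j$ be the corresponding design matrices, with $p_2\gtrsim n\log^2n$ columns in total. Each $\|\Psi_j\|^2\le2n$ w.o.p. Given the other covariates, the mean of $\Psi_j\Psi_j^T$ is $(p_2/s')I$, up to a negligible error. By (F), $\sum_j\Psi_j\Psi_j^T\succeq(p_2/2)I$ w.o.p.

Now $vp_2\gtrsim\tau^2/\log^{6\beta+1}n$. So, given the design, this group and the errors together are Gaussian with covariance at least $\sigma_*^2I$. The data can then be simulated by adding noise to a model with error variance $\sigma_*^2$ and no group $\mathcal B$. It suffices to work in that model.

*The group $\mathcal A$ raises the effective noise.* If $\sigma_*^2\ge(1-\gamma/2)\tau^2$, leave $\mathcal A$ inactive and put $\tau_*=\sigma_*$, $\kappa=1$ and $M=I$.

Otherwise put $\tau_*^2=(1-\gamma/4)\tau^2$ and $\kappa=\sigma_*^2/\tau_*^2$. Choose $J'$ so that $|\mathcal A|\sum_k\lambda_k=n(1-\kappa)$. Since $\gamma/4\le1-\kappa\le1-\sigma^2/\tau^2$, (3.3) gives $J\lesssim J'\le\{1+o(1)\}J$.

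Give the coefficients in $\mathcal A$ the covariance $\sigma_*^2D^{-1}$, with $D$ as in (3.5) and $n'=n$. The expected Sobolev sum of each component is

$$\frac{\tau_*^2}{n}\sum_{K<|k|<J'}|k|^\beta(J'^\beta-|k|^\beta)\le\{1-\gamma/4+o(1)\}L^2 .$$

Given the design, this group and the noise have inverse covariance $M/\sigma_*^2$, where $M=I-ZRZ^T$ satisfies $0\preceq M\preceq I$.

Let $R_{-i}$ omit the $i$th row. By (A.2), $\|R_{-i}\|\prec1/n$, and so ${\rm tr}R_{-i}-{\rm tr}R\prec1/n$. Lemmas A.1(b) and A.2 then give

$$M_{ii}=(1+z_i^TR_{-i}z_i)^{-1}=\kappa+O(n^{-c})\quad\text{w.o.p.}\tag{A.10}$$

*The candidates carry the weak signals.* Activate each candidate independently with probability $s'/d'$. Let $\pi$ be the corresponding odds and $\mathcal W$ the active set. An active candidate has high frequency coefficients with variances

$$W_k\propto(1-|k/N|^{2\beta})_+,\qquad \sum_kW_k=(1-\gamma)\rho_n^2.$$

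Then $\sum|k|^{2\beta}W_k\sim(1-\gamma)L^2$.

In each Sobolev sum above, and in $\sum W_k$, the largest term is at most $n^{-c}$ times the total. By chi-square concentration, all components satisfy (2.2) w.o.p., and the active candidates have norm at least $(1-\gamma)\rho_n$.

The active components in $\mathcal A$ and $\mathcal B$ have squared norm at least $J^{-2\beta}n^{-o(1)}\gg\rho_n^2$. This follows by considering the frequencies between a quarter and a half of their bandwidths. Also $P(|\mathcal W|\le2s')\to1$. So the prior gives $\mathcal M(s,(1-\gamma)\rho_n)$ probability tending to one. It remains to show that $\mathcal W$ cannot be recovered.

*The information matrix.* Let $\Phi_l$ be the design matrix of $X_l$ on $K<|k|<N$, and let $\Sigma$ be the covariance of $\mathbf Y$ given the design and $\mathcal W$. For $|\mathcal W|\le2s'$ and distinct candidates $l,l'$, we claim that w.o.p.

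$$\big\|(\tau_*^2/n)\,[\Phi_l,\Phi_{l'}]^T\,\Sigma^{-1}\,[\Phi_l,\Phi_{l'}]-I\big\|\le n^{-c}.\tag{A.11}$$

By Lemma A.1(c) and (A.1), the active candidates contribute to $\Sigma$ a matrix of norm $O_\prec\{\rho_n^2(n+sN)/N\}$, which is at most $n^{-c}\sigma_*^2$. We may thus replace $\Sigma^{-1}$ by $M/\sigma_*^2$. The diagonal of $M$ gives the main term, by (A.10) and Lemma A.1(c).

The off-diagonal part of $M$ is four times the average of $\Pi_IM\Pi_{I^c}$ over all subsets $I$ of observations. Fix $I$. Condition on all columns other than $l$, and on the rows in $I^c$. Then

$$B=\Pi_IM\Pi_{I^c}[\Phi_l,\Phi_{l'}]$$

is fixed, with norm $O(\sqrt n)$ w.o.p. The matrix $\Phi_l^TB$ is a sum of independent terms of norm $O(\sqrt{nN})$, with both variance parameters $O(nN)$. By (F), its norm is $O_\prec(\sqrt{nN})$.

The same holds for $l'$. Jensen's inequality for moments carries the bound to the average over $I$. As $\sqrt{N/n}/\kappa\le n^{-c}$, (A.11) follows.

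*The posterior.* Condition on $\mathcal W$ and on a design satisfying (A.11). For a candidate $l\notin\mathcal W$, let $\Lambda_l$ be the likelihood ratio of $\mathcal W\cup\{l\}$ to $\mathcal W$. It is a function of the Gaussian vector $\Phi_l^T\Sigma^{-1}\mathbf Y$.

Put $F_l=\pi\Lambda_l1\{\pi\Lambda_l\le1\}$. The posterior probability of the true set $\mathcal W$ is at most $(1+\sum_lF_l)^{-1}$. Also

$$EF_l=\pi P_l(\log\Lambda_l\le y),\qquad y=\log(1/\pi),$$

where $P_l$ is the law with $l$ added.

Under $P_l$, $\log\Lambda_l$ has the law of $\frac12\sum_k\{\mu_k\chi_k^2-\log(1+\mu_k)\}$, with independent standard normal $\chi_k$. By (A.11), $\mu_k=\{1+o(1)\}nW_k/\tau_*^2$ uniformly. So $\max\mu_k\to0$, and by (3.3),

$$u:=\Big(\frac12\sum_k\frac{n^2W_k^2}{\tau_*^4}\Big)^{1/2}\sim(1-\gamma)\frac{\tau^2}{\tau_*^2}\,t_n,\qquad t_n\lesssim u\le(1-\gamma/2)t_n .$$

For each fixed $x$, the log moment generating function of $\log\Lambda_l$ at $x$ is $u^2(x+x^2)/2+o(u^2)$. The Gärtner–Ellis theorem gives

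$$P_l(\log\Lambda_l\le y)\ge\exp\{-\tfrac12(u/2-y/u)_+^2-o(u^2)\}.$$

Write $t_d=\sqrt{2\log d}$ and $t_s=\sqrt{2\log s}$, so that $y=(t_d^2-t_s^2)/2+o(t_d^2)$. Pass to a subsequence along which $t_s/t_d$ converges.

If the limit is zero, then $y-u^2/2\gtrsim u^2$, and Chebyshev's inequality gives $P_l(\log\Lambda_l\le y)\to1$.

If the limit is positive, consider the function $v\mapsto v/2-(t_d^2-t_s^2)/(2v)$. It equals $t_s$ at $v=t_n$ and has slope at least $1/2$. Hence $u/2-y/u\le t_s-\gamma t_d/4+o(t_d)$, and $P_l(\log\Lambda_l\le y)\ge s^{-1+c}$.

In both cases $\sum_lEF_l\to\infty$, and $EF_l\ge n^{-C}$ for a constant $C$.

By (A.11), (H) and $0\le F_l\le1$,

$$EF_lF_{l'}\le(EF_l\,EF_{l'})^{1/(1+n^{-c})}=\{1+o(1)\}EF_l\,EF_{l'}.$$

Together with $EF_l^2\le EF_l$, Chebyshev's inequality shows that $\sum_lF_l\to\infty$ in probability. The posterior probability of $\mathcal W$ therefore tends to zero in probability.

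For any $\epsilon>0$, the probability that a selector is correct is at most $\epsilon$ plus the probability that this posterior exceeds $\epsilon$. The theorem follows. $\square$

**Proof of Theorem 3.** Let $\hat m$ be $\tilde m^{\rm lo}$ plus the ridge fit to $Y-\tilde m^{\rm lo}$ on the main sample, with $\mathcal S=\mathcal S_1$ and $J'$ as in Step 3. The calculation leading to (A.6) applies unchanged. By Lemma A.3, the low frequency error contributes $O(n^{-c}\tau)$ to $\|\hat m-m\|$. This gives the upper bound.

For the lower bound, use the prior of Theorem 2 with no active candidates. It concentrates on $\mathcal M(s,2\rho_n)$. If $\mathcal A$ is inactive, then $\sigma^2\ge(1-\gamma/2)\tau^2$ for large $n$, and there is nothing to prove.

Otherwise, let $z$ and $\theta$ be the features and coefficients of $\mathcal A$. By (3.4), the vector $\check\theta=\int z\,\check m\,dP_{\mathbf X}$ satisfies

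$$|\check\theta-\theta|\le\{1+o(1)\}\|\check m-m\|+o(1).$$

The posterior of $\theta$ is Gaussian with covariance $\sigma_*^2R$. By Lemma A.2, this matrix has norm $O_\prec(\tau^2/n)$ and trace $\tau_*^2-\sigma_*^2+o(\tau^2)$. Anderson's inequality and Chebyshev's inequality give

$$|\check\theta-\theta|^2\ge\tau_*^2-\sigma_*^2-o(\tau^2)$$

with probability tending to one. Since $\sigma_*^2\le\sigma^2+o(\tau^2)$ and $\tau_*^2=(1-\gamma/4)\tau^2$, the result follows. $\square$
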